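\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,empheq}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand*\widefbox[1]{\fbox{\hspace{1em}#1\hspace{1em}}}

\begin{document}

\title{Margin Based Classifiers without Labels:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk of a linear classifier can be recovered from unlabeled data when the classifier's score is normal within each class and the two class probabilities are known and unequal. Balasubramanian, Donmez and Lebanon estimate it by fitting a Gaussian mixture to the scores. Their main theorem states that this estimate converges uniformly over classifiers and that its minimizer converges to the minimizer of the true risk. We give a short, self-contained proof based on one application of Fatou's lemma. It uses no uniform law of large numbers, no general theorem on maximum likelihood or on mixtures, and no derivative bounds. It also needs fewer assumptions: the data may be unbounded, and the fitted mixture need only satisfy a lower bound on its variances.
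\end{abstract}

\section{Introduction}
Boosting, logistic regression and SVM all predict a label $Y\in\{-1,+1\}$ from a vector $X\in\R^d$ by the sign of a score $f_\theta(X)=\theta^\top X$. Each seeks a vector $\theta$ with small risk
\begin{align}\label{eq:risk}
R(\theta)=\E\, L(Y,f_\theta(X)),
\end{align}
their respective losses being
\begin{align}\label{eq:losses}
L(y,z)=e^{-yz},\qquad L(y,z)=\log(1+e^{-yz}),\qquad L(y,z)=\max(1-yz,0).
\end{align}

Balasubramanian, Donmez and Lebanon \cite{BDL} observed that \eqref{eq:risk} can be estimated from iid copies $X^{(1)},\ldots,X^{(n)}$ of $X$ alone. If the score is normal given the label, the unlabeled scores follow a mixture of two Gaussians. If the class probabilities are known and unequal, they reveal which Gaussian belongs to which label. Fitting the mixture by maximum likelihood then gives a plug-in estimate $\hat R_n(\theta)$. The main theorem of \cite[Sections 2.2--2.3]{BDL} states that, with probability 1, the fitted parameters converge uniformly over the set $\Theta$ of classifiers, and
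\begin{align}\label{eq:goal}
\sup_{\theta\in\Theta}|\hat R_n(\theta)-R(\theta)|\to0,
\qquad
\argmin_{\theta\in\Theta}\hat R_n(\theta)\to\argmin_{\theta\in\Theta}R(\theta).
\end{align}

The difficulty is the uniformity. Each $\theta$ has its own scores, its own true mixture and its own fit, and one sample must serve them all. The usual approach is to show that the loglikelihood converges uniformly. In this paper we never show that it converges. We follow a single sequence of classifiers and use only the fact that each fit is at least as likely as the truth. Fatou's lemma carries this inequality to the limit, where it says that a Kullback--Leibler divergence is at most zero. The limiting fit is therefore exact.

The theorem is proved in Propositions~\ref{prop:main} and~\ref{prop:argmin}. Beyond elementary analysis and integration, the only result we take as given is the strong law of large numbers for real random variables.

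\section{Unsupervised Risk Estimation}
Let $N(z;\mu,\sigma^2)$ be the normal density and let $\Theta\subset\R^d$ be nonempty. We collect the parameters of two normal densities in a vector
\[
\eta=(\mu_y,\sigma_y)_{y=\pm1}\in H=(\R\times(0,\infty))^2,
\]
and for $s>0$ we write $H_s=(\R\times[s,\infty))^2$. The letter $C$ denotes a positive constant that may change from line to line. We use two assumptions, both from \cite{BDL}.
\begin{enumerate}
\item[(A1)] The probabilities $p(y)=P(Y=y)$ are known, positive and unequal.
\item[(A2)] For each $\theta\in\Theta$ and each $y$, the score $f_\theta(X)$ is normal given $Y=y$. The vector $\eta_0(\theta)$ of the conditional means and standard deviations lies in a compact set $E\subset H$ that does not depend on $\theta$.
\end{enumerate}
The loss may be any measurable function with $|L(y,z)|\le Ce^{C|z|}$. This covers \eqref{eq:losses} as well as the 0--1 loss. Put
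\begin{align}\label{eq:ph}
p_\eta(z)=\sum_y p(y)N(z;\mu_y,\sigma_y^2),\qquad
h(\eta)=\sum_y p(y)\int_\R L(y,z)N(z;\mu_y,\sigma_y^2)\,dz.
\end{align}
Then $f_\theta(X)$ has density $p_{\eta_0(\theta)}$, and $R(\theta)=h(\eta_0(\theta))$. Given a search region $F$ with $E\subset F\subset H_s$ for some $s>0$, the estimator is
\begin{empheq}[box=\widefbox]{align}
\ell_n(\theta,\eta)&=\sum_{i=1}^n\log p_\eta(f_\theta(X^{(i)})),\\
\hat\eta_n(\theta)&\in\argmax_{\eta\in F}\ell_n(\theta,\eta),\label{eq:mle}\\
\hat R_n(\theta)&=h(\hat\eta_n(\theta)).
\end{empheq}

Four remarks relate this formulation to that of \cite{BDL}.
\begin{enumerate}
\item The choice $F=E$ gives the estimator in the uniform convergence proof of \cite{BDL}, and $\Theta=\{\theta\}$ gives the pointwise statements there. One may also take $F=H_s$. The maximum is then still attained: if $I$ is the smallest interval containing the scores, projecting $\mu_y$ onto $I$ and capping $\sigma_y$ at $\max(s,|I|)$ does not decrease $\ell_n$.
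\item The estimator is first introduced in \cite{BDL} with no constraint on $\eta$, but that problem has no solution. As is well known \cite{KW}, $\ell_n\to\infty$ when $\mu_1=f_\theta(X^{(1)})$ and $\sigma_1\to0$ with the other component fixed.
\item We use \eqref{eq:mle} only through the following property: for some $s>0$, all large $n$ and all $\theta\in\Theta$,
\begin{align}\label{eq:fit}
\ell_n(\theta,\hat\eta_n(\theta))\ge\ell_n(\theta,\eta_0(\theta))
\qquad\text{and}\qquad \hat\eta_n(\theta)\in H_s.
\end{align}
Every uniformly consistent fit satisfies the second condition, because $E$ is compact. So our proof covers every uniformly consistent fit that is at least as likely as the truth. We argue with a fixed sample, so ties may be broken arbitrarily.
\item We drop the assumption in \cite{BDL} that $X$ is bounded, which is incompatible with the exact normality in (A2). A restriction on the size of $\Theta$ is needed only for the second limit in \eqref{eq:goal}.
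\end{enumerate}

\subsection{Fatou's Lemma for Sample Averages}
Let $W^{(1)},W^{(2)},\ldots$ be iid copies of a random vector $W\in\R^r$ with $\E\|W\|^2<\infty$, and write $P_n\phi=n^{-1}\sum_{i=1}^n\phi(W^{(i)})$.

\begin{defn}
A realization of the sample is typical if $P_n\phi\to\E\phi(W)$ for $\phi(w)=\|w\|^2$ and for the indicator $\phi$ of each dyadic cube $2^{-k}(j+[0,1)^r)$, $k\in\mathbb{N}$, $j\in\mathbb{Z}^r$.
\end{defn}

There are countably many such functions, so by the strong law the sample is typical with probability 1. The next statement is a special case of Fatou's lemma for varying measures \cite{Serfozo,FKZ}, and we prove it directly.

\begin{prop}\label{prop:fatou}
Fix a typical sample and let $n\to\infty$ along any subsequence. Let $\phi_n:\R^r\to\R$ and $\phi:\R^r\to(-\infty,\infty]$ be measurable. Suppose that $\phi_n(w)\ge-C(1+\|w\|^2)$ for all $n$ and $w$, and that for every $w$ we have $\phi_n(w')\to\phi(w)$ as $(n,w')\to(\infty,w)$. Then
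\[
\E\phi(W)\le\liminf_n P_n\phi_n.
\]
\end{prop}
\begin{proof}
The sample averages of $C(1+\|w\|^2)$ converge to its expectation, so after adding this function we may assume $\phi_n\ge0$. Let $\psi_k(w)$ be the infimum of $\phi_n(w')$ over all $n\ge k$ and all $w'$ in the dyadic cube of side $2^{-k}$ containing $w$. Then $\psi_k$ is a countable sum of cube indicators with nonnegative coefficients. Applying typicality to its finite partial sums gives the first inequality in
\[
\E\psi_k(W)\le\liminf_nP_n\psi_k\le\liminf_nP_n\phi_n,
\]
and the second holds because $\psi_k\le\phi_n$ for $n\ge k$. The cubes containing $w$ are nested and shrink to $w$, so $\psi_k\uparrow\phi$. The claim follows by monotone convergence.
\end{proof}

\subsection{Unsupervised Consistency of $\hat R_n(\theta)$}
We first check that the mixture determines its labeled components, by comparing tails in the manner of \cite{Teicher,YS}.

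\begin{prop}\label{prop:ident}
Under (A1), if $\eta,\eta'\in H$ and $p_\eta=p_{\eta'}$, then $\eta=\eta'$.
\end{prop}
\begin{proof}
Among finitely many distinct normal densities, let $g$ be the one with the largest variance, breaking ties by the largest mean. The others are $o(g(z))$ as $z\to+\infty$, so no combination of them all with nonzero coefficients vanishes. Distinct normal densities are thus linearly independent, and $p_\eta$ determines the total weight it gives to each. Exactly one has weight above $1/2$, namely that of the more frequent label $y$. Subtracting $p(y)$ times this density from $p_\eta$ determines the density of the other label.
\end{proof}

We now prove uniform consistency directly, without a pointwise version first.

\begin{prop}\label{prop:main}
Under (A1) and (A2), with probability 1 every fit satisfying \eqref{eq:fit} obeys
\[
\sup_{\theta\in\Theta}\|\hat\eta_n(\theta)-\eta_0(\theta)\|\to0
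\qquad\text{and}\qquad
\sup_{\theta\in\Theta}|\hat R_n(\theta)-R(\theta)|\to0.
\]
\end{prop}
\begin{proof}
We begin by writing the scores as
\begin{align}\label{eq:coord}
f_\theta(X)=a(\theta)^\top W,\qquad\text{with}\quad \E\|W\|^2<\infty,\quad \sup_{\theta\in\Theta}\|a(\theta)\|<\infty.
\end{align}
If $\Theta$ is bounded and $\E\|X\|^2<\infty$, take $W=X$ and $a(\theta)=\theta$. In general, let $W$ list an orthonormal basis of the finite dimensional subspace of $L^2$ spanned by the scores, and put $a(\theta)=\E[f_\theta(X)W]$. Then $\|a(\theta)\|^2=\E f_\theta(X)^2$ is bounded by (A2). Both sides of the identity in \eqref{eq:coord} are linear in $\theta\in\operatorname{span}\Theta$, so it holds for all $\theta$ outside one null set. Fix a sample for which $W^{(1)},W^{(2)},\ldots$ is typical and the identity holds at every sample point. Almost every sample qualifies.

Suppose that the first limit fails. Then along a subsequence there are $\theta_n\in\Theta$ for which $\eta_n=\eta_0(\theta_n)$ and $\eta_n'=\hat\eta_n(\theta_n)$ stay a fixed distance $\epsilon>0$ or more apart. By compactness, along a further subsequence,
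\[
a_n=a(\theta_n)\to a,\qquad \eta_n\to\eta\in E,\qquad
\eta_n'\to\eta'\in([-\infty,\infty]\times[s,\infty])^2.
\]
We define $p_{\eta'}$ by setting $N(z;\mu,\sigma^2)=0$ when $\mu$ or $\sigma$ is infinite. This extension is jointly continuous in $(z,\mu,\sigma)\in\R\times[-\infty,\infty]\times[s,\infty]$. Since $a_n^\top W$ has density $p_{\eta_n}$, taking limits in distribution shows that $a^\top W$ has density $p_\eta$.

Consider the loglikelihood ratios
\[
\phi_n(w)=\log\frac{p_{\eta_n}(a_n^\top w)}{p_{\eta_n'}(a_n^\top w)},\qquad
\phi(w)=\log\frac{p_{\eta}(a^\top w)}{p_{\eta'}(a^\top w)}\in(-\infty,\infty].
\]
By continuity, $\phi_n(w')\to\phi(w)$ as $(n,w')\to(\infty,w)$. We have $p_{\eta_n'}\le1/s$, and $\log p_{\eta_n}(z)\ge-C(1+z^2)$ because $E$ is compact. As the $a_n$ are bounded, $\phi_n(w)\ge-C(1+\|w\|^2)$. Proposition~\ref{prop:fatou} and \eqref{eq:fit} now give
\begin{align}\label{eq:key}
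\int p_\eta\log\frac{p_\eta}{p_{\eta'}}\,dz=\E\phi(W)\le\liminf_nP_n\phi_n\le0.
\end{align}
Put $t=p_{\eta'}/p_\eta$. Adding $\int p_{\eta'}\,dz-1\le0$ to \eqref{eq:key} yields $\int(t-1-\log t)\,p_\eta\,dz\le0$. The integrand is nonnegative and vanishes only where $t=1$, so the continuous functions $p_{\eta'}$ and $p_\eta$ coincide. In particular $p_{\eta'}$ has mass 1, so no coordinate of $\eta'$ is infinite. Proposition~\ref{prop:ident} gives $\eta'=\eta$, which contradicts $\|\eta_n'-\eta_n\|\ge\epsilon$. This proves the first limit.

On compact subsets of $H$ we have $N(z;\mu_y,\sigma_y^2)\le Ce^{-z^2/C}$, so $h$ is continuous by dominated convergence. It is therefore uniformly continuous on a compact neighborhood of $E$ in $H$, and the second limit follows from the first.
\end{proof}

\subsection{Unsupervised Consistency of $\argmin\hat R_n(\theta)$}
The passage to minimizers is standard. Since $\hat R_n$ need not attain its infimum, we allow approximate minimizers as well as exact ones.

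\begin{prop}\label{prop:argmin}
In the setting of Proposition~\ref{prop:main}, with probability 1 every sequence $\hat\theta_n\in\Theta$ with $\hat R_n(\hat\theta_n)-\inf_\Theta\hat R_n\to0$ satisfies $R(\hat\theta_n)\to\inf_\Theta R$. If moreover $\Theta$ is compact and $R$ has a unique minimizer $\theta^*$ on $\Theta$, then $\hat\theta_n\to\theta^*$.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:main},
\[
0\le R(\hat\theta_n)-\inf_\Theta R\le\hat R_n(\hat\theta_n)-\inf_\Theta\hat R_n+2\sup_\Theta|\hat R_n-R|\to0.
\]
The conditional means and variances of $f_\theta(X)$ are linear and quadratic forms on $\operatorname{span}\Theta$, so $R=h\circ\eta_0$ is continuous. For compact $\Theta$, every limit point of $\hat\theta_n$ therefore minimizes $R$. If $\theta^*$ is the only minimizer, it is the only limit point.
\end{proof}

Neither condition in the last claim is additional to \cite{BDL}. Uniqueness is presupposed by the second limit in \eqref{eq:goal}, and compactness is invoked in its proof there. The proof of the theorem is complete.

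\subsection{Multiclass Classification and Unknown $p(Y)$}
Two extensions are indicated in \cite{BDL}: to $K$ classes, and to class probabilities of which only the order is known. Both need a further hypothesis. With weights $\frac12,\frac13,\frac16$, the class densities $(g,g',g')$ and $(g',g,g)$ produce the same mixture. With two equal class densities, the mixture carries no information about the weights. It is enough to rule out equal components.

\begin{prop}\label{prop:multi}
Let $Y\in\{1,\ldots,K\}$ with $p(1)>\cdots>p(K)>0$. Assume (A2), with the $K$ pairs $(\mu_y,\sigma_y)$ distinct at every point of $E$. Then the conclusions of Propositions~\ref{prop:main} and~\ref{prop:argmin} hold. They also hold if the weights in \eqref{eq:ph} are treated as part of $\eta$ and fitted over all probability vectors $\pi_1\ge\cdots\ge\pi_K$.
\end{prop}
\begin{proof}
In the proof of Proposition~\ref{prop:main}, choose the subsequence so that the fitted weights converge too. The argument is then unchanged up to the identity $p_{\eta'}=p_\eta$. Its right side consists of $K$ distinct normal densities with positive weights, and its left side has at most $K$ nonzero terms. By linear independence the terms agree up to a permutation, and the ordering of the weights makes this permutation the identity. Hence $\eta'=\eta$. The remaining steps use only the continuity of $h$ and $\eta_0$, and $h$ is continuous in the weights as well.
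\end{proof}

The multiclass losses of \cite{BDL} have the form $\sum_kL_k(Y,f_{\theta^k}(X))$, with a separate mixture fitted to each score. Applying Proposition~\ref{prop:multi} to each summand and adding gives uniform consistency of the estimated multiclass risk.

\section{Related Work}
The estimator and the theorem are due to \cite{BDL}, whose arXiv version we follow. We are not aware of a later, different proof. Subsequent work such as \cite{SL} estimates risks without labels under other assumptions. The proof in \cite{BDL} imports three theorems: identifiability of Gaussian mixtures \cite{Teicher}, consistency of maximum likelihood, and the uniform strong law \cite{Ferguson}. It then needs a Kullback--Leibler gap that is uniform in the true parameter, and a Lipschitz bound on the densities combined with boundedness of $X$. Here identifiability is proved in a few lines, and the other two theorems, the gap and the Lipschitz bound are not needed. The dependence of the scores on $\theta$, which the appeal to the uniform law in \cite{BDL} leaves implicit, is handled by the vector $a_n$ inside $\phi_n$.

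One could also assemble a proof from general likelihood theory. Chen \cite{Chen} gives streamlined versions of the covering arguments of Wald \cite{Wald} and of Kiefer and Wolfowitz \cite{KW}. They concern one sampling distribution, and hence one $\theta$ at a time. Manole and Ho \cite{MH} obtain rates for two Gaussians with known weights on a compact parameter set, using entropy bounds. Their supremum over the true parameter stands outside the expectation, whereas \eqref{eq:goal} concerns all $\theta$ on the same sample. In both cases the uniformity needed here requires a further argument.

The ingredients of our proof are classical. Proposition~\ref{prop:fatou} combines Varadarajan's observation that countably many strong laws control the empirical measure \cite{Var} with the Fatou lemma of Serfozo \cite{Serfozo}, and its proof by increasing lower envelopes parallels the one in \cite{FKZ}. One-sided limits have been used in place of uniform ones in the epi-convergence approach to consistency \cite{DW,Hess}, which is the closest earlier method. Letting a component lose its mass at infinity goes back to \cite{Wald,KW}. Ordering components by their asymptotic behavior is the idea of \cite{Teicher}, and the link between identifiability and linear independence is from \cite{YS}. Our contribution is to let the classifier, the true mixture and the fit vary together in the single inequality \eqref{eq:key}, so that the uniform theorem needs no argument beyond the one for a fixed classifier.

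\section{Discussion}
We derived the consistency of unsupervised risk estimation and training from one limit inequality. Each hypothesis has a visible role. The lower bound on the fitted variances and the compactness of $E$ bound the loglikelihood ratio from below, which is what Fatou's lemma requires. Normality lets the mixture determine its components, and unequal class probabilities attach labels to them.

The argument gives no rate of convergence. Like the original theorem, it concerns global minimizers of $\hat R_n$ in fixed dimension, and it does not show that gradient descent or grid search finds them. Since normality is motivated by the central limit theorem, it is natural to ask for a quantitative version in which the scores are only approximately normal and $d$ grows with $n$.

\end{document}
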